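\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{On uncountably many realization functions of non-global local minima for ReLU networks with analytic, polynomial, and piecewise affine target functions}
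\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibragimov, Jentzen, Kr\"oger, and Riekert constructed a Lipschitz continuous target function for which shallow artificial neural networks (ANNs) with rectified linear unit (ReLU) activation and width $\h\ge2$ have uncountably many realization functions of non-global local minimum points. They also excluded this phenomenon for continuous piecewise polynomial target functions when both the input dimension $d$ and the width $\h$ equal one.

Our first main result shows that the phenomenon occurs for a real analytic target function in every dimension, simultaneously for all widths with $(d,\h)\neq(1,1)$ and with an arbitrarily large risk gap. For $d\ge2$ the target function is an explicit polynomial of degree four. The same conclusion holds for a target function which is itself realized by a shallow ReLU ANN. Our second main result provides uncountable families in which no hidden neuron can be dispensed with. Finally, we show that the exception $(d,\h)=(1,1)$ is necessary for real analytic target functions but not for smooth ones.
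\end{abstract}

\tableofcontents

\section{Introduction}

Gradient methods for artificial neural networks (ANNs) with rectified linear unit (ReLU) activation minimize a non-convex risk function. For ANNs with one hidden layer and piecewise polynomial data, bounded gradient flow trajectories converge to critical points (see Eberle et al.~\cite{EJRR}). The non-global local minimum points are the critical points that a gradient method can least be expected to leave. Since many parameter vectors describe the same function, the meaningful way to count these points is to count their realization functions.

Ibragimov et al.~\cite{IJKR} proved two results on this counting problem. By \cite[Theorem~1.1]{IJKR}, in every input dimension $d$ there is a Lipschitz continuous target function which has uncountably many such realization functions at every width $\h\ge2$. This target function is glued together from two polynomials and an irrational algebraic function, and each of the local minimum points has exactly one neuron that is not inactive. By \cite[Theorem~1.2]{IJKR}, there are only finitely many realization functions of local minimum points if $d=\h=1$ and the target function is continuous and piecewise polynomial. These results leave open whether an analytic or piecewise polynomial target function forces finiteness for any other architecture. We show that it never does.

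Several other works construct non-global local minimum points of the true risk. Cheridito et al.~\cite{CJR} classify the critical points for affine target functions of one variable. Christof \& Kowalczyk~\cite{CK} find a continuum of non-global local minimum points for non-affine target functions, but this is a continuum of parameter vectors that realize a best affine approximation. Jentzen \& Riekert~\cite{JR} exhibit up to $\h+1$ different risk levels of local minimum points. For Gaussian inputs and ANNs without biases, non-global local minimum points with ANN target functions are established by Safran \& Shamir~\cite{SS} and, at all widths $\h\ge3$, by Zimmermann et al.~\cite{ZGBL}. Their permutation symmetries are studied by Arjevani \& Field~\cite{AF}.

Closest to our polynomial examples is the recent work of Huang et al.~\cite{HPWL}. For ANNs without outer bias on a three-dimensional box, they construct one polynomial target function and functions $N_1,N_2,\dots$ such that $N_k$ requires $k$ neurons and is realized by non-global local minimum points at every width $\h\ge k$. At a fixed width this yields $\h$ realization functions. We are not aware of an earlier example on a cube in which an analytic or piecewise polynomial target function has infinitely many of them at a fixed width.

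In the following we write $t_+=\max\{t,0\}$, and we call a function on a closed cube real analytic if it extends real analytically to an open neighborhood of the cube.

\begin{theorem}\label{thm:main}
Let $d\in\N$, $\delta,\fa\in\R$, $\fb\in(\fa,\infty)$, $\Omega=[\fa,\fb]^d$, for every $\h\in\N_0$ and every $\theta=(w,b,v,c)\in(\R^d)^\h\times\R^\h\times\R^\h\times\R$ let $\cN_\h^\theta\in C(\Omega,\R)$ be given by
\begin{equation}
\textstyle\cN_\h^\theta(x)=c+\sum_{i=1}^\h v_i\,(b_i+w_i\cdot x)_+,
\end{equation}
let $\bN_\h$ be the set of all these functions, and for every $f\in C(\Omega,\R)$ let $\cR_{f,\h}(\theta)=\int_\Omega|\cN_\h^\theta(x)-f(x)|^2\,\dd x$ and
\begin{equation}
\bM_{f,\h,\delta}=\bigl\{\cN_\h^\theta\colon\theta\text{ is a local minimum point of }\cR_{f,\h},\ \cR_{f,\h}(\theta)>\delta+\inf\cR_{f,\h}\bigr\}.
\end{equation}
Then there exist $f,g\in C(\Omega,\R)$ such that
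\begin{enumerate}
\item $f$ is real analytic and, if $d\ge2$, a polynomial of degree four,
\item $g\in\bN_m$ for some $m\in\N$, with $m=5$ if $d=1$, and
\item for all $\h\in\N$ with $(d,\h)\neq(1,1)$ the sets $\bM_{f,\h,\delta}$ and $\bM_{g,\h,\delta}$ are uncountable.
\end{enumerate}
\end{theorem}

Both $f$ and $g$ are Lipschitz continuous, so each of them recovers \cite[Theorem~1.1]{IJKR}. On $[0,1]^d$ with $d\ge2$ the function $f$ is a multiple of $x_1x_2(1-2x_1x_2)$. The function $g$ is piecewise affine. It shows that the finiteness statements in \cite[Theorem~1.2]{IJKR} fail as soon as one hidden neuron or one input is added.

As in \cite{IJKR}, large widths are reached in Theorem~\ref{thm:main} by adding inactive neurons. If the target function may depend on the width, then neither inactive nor duplicated neurons are needed.

\begin{theorem}\label{thm:width}
In the notation of Theorem~\ref{thm:main}, let $\h\in\N$ satisfy $(d,\h)\neq(1,1)$. Then
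\begin{enumerate}
\item there exists $g\in\bigcup_{m\in\N}\bN_m$ such that $\bM_{g,\h,\delta}\setminus\bN_{\h-1}$ is uncountable and
\item if $d\ge2$, there exists a polynomial $f$ such that $\bM_{f,\h,\delta}\setminus\bN_{\h-1}$ is uncountable.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:width} are proved in Subsection~\ref{subsec:proofs}. For $g$, the case $d=\h=1$ must be excluded by \cite[Theorem~1.2]{IJKR}. The next result shows that it must also be excluded for $f$.

\begin{theorem}\label{thm:one}
In the notation of Theorem~\ref{thm:main}, assume $d=1$. Then
\begin{enumerate}
\item for every real analytic $f\colon\Omega\to\R$ the local minimum points of $\cR_{f,1}$ have only finitely many realization functions and
\item there exists $f\in C^\infty(\Omega,\R)$ such that $\bM_{f,\h,\delta}$ is uncountable for all $\h\in\N$.
\end{enumerate}
\end{theorem}

We thus know exactly which architectures $(d,\h)$ admit infinitely many realization functions of non-global local minimum points for smooth, for real analytic, for piecewise polynomial, and for ANN target functions. For polynomial target functions we do not decide the case $d=1$, $\h\ge2$.

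Section~\ref{sec:prelim} collects elementary reductions. Section~\ref{sec:poly} treats polynomial target functions by means of a continuous symmetry that a corner of the cube possesses, although the cube does not. Section~\ref{sec:ann} treats ANN target functions. In Section~\ref{sec:analytic} we obtain the real analytic target function for $d=1$ from a closed curve tangent to a plane field on a three-dimensional manifold. Section~\ref{sec:finite} contains the proof of Theorem~\ref{thm:one}. Apart from textbook facts, the proofs rely on one external result, Grauert's embedding theorem.

\section{Elementary properties of local minimum points}\label{sec:prelim}

Lemma~\ref{lem:basic} below allows us to eliminate redundant parameters. Lemma~\ref{lem:transfer} reduces each existence statement to one convenient cube and one width. Lemma~\ref{lem:curve} is a simple variant of the well-known criterion for manifolds of critical points used in \cite[Section~3]{IJKR}.

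\subsection{Shallow ANNs and reduced risk functions}

\begin{setting}\label{set:ann}
For every cube $\Omega$ of any dimension we use the notation $\cN_\h^\theta$, $\bN_\h$, $\cR_{f,\h}$, $\bM_{f,\h,\delta}$ of Theorem~\ref{thm:main}, the cube being the domain of the target function. We denote by $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ the scalar product and the norm of $L^2(\Omega)$, and we write $\Cov(\varphi,\psi)=\ip\varphi\psi-\ip\varphi1\ip\psi1/\ip11$.
\end{setting}

Adding a constant to the target function merely translates the outer bias $c$. We may therefore assume $\ip f1=0$ whenever this is convenient.

\begin{lemma}\label{lem:basic}
Assume Setting~\ref{set:ann} and let $f,\varphi,\varphi_1,\dots,\varphi_\h\in C(\Omega,\R)$, $v\in\R^\h$.
\begin{enumerate}
\item\label{it:square} If $\ip f1=0$ and $\varphi$ is not constant, then
\begin{align}
\min_{c\in\R}\Bigl\|c+\sum_iv_i\varphi_i-f\Bigr\|^2&=\norm f^2+\sum_{i,j}v_iv_j\Cov(\varphi_i,\varphi_j)-2\sum_iv_i\ip{\varphi_i}f,\label{eq:reduced}\\
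\min_{c,u\in\R}\norm{c+u\varphi-f}^2&=\norm f^2-\ip\varphi f^2/\Cov(\varphi,\varphi).\label{eq:single}
\end{align}
\item\label{it:lift} Let $\pi$ be a continuous map defined near $\theta$, let $\pi(\theta)$ be a local minimum point of a function $L$, and assume $\cR_{f,\h}\ge L\circ\pi$ near $\theta$, with equality at $\theta$. Then $\theta$ is a local minimum point of $\cR_{f,\h}$.
\item\label{it:kinks} Let $\theta=(w,b,v,c)$, assume $v_i\neq0$ for all $i$, and assume that the sets $\{x\colon b_i+w_i\cdot x=0\}$ are pairwise distinct hyperplanes meeting the interior of $\Omega$. Then $\cN_\h^\theta$ determines the set of these hyperplanes, and $\cN_\h^\theta\notin\bN_{\h-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~\ref{it:square} follows by completing squares, and item~\ref{it:lift} is immediate. In item~\ref{it:kinks}, the function $\cN_\h^\theta$ is differentiable off the hyperplanes. It is not differentiable at any interior point of $\Omega$ that lies on exactly one of them. These points fill a nonempty relatively open subset of each hyperplane, so they cannot be covered by $\h-1$ hyperplanes.
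\end{proof}

\subsection{Passing to larger dimensions, widths, and risk gaps}

The rescaling and the insertion of inactive neurons in the next proof are taken from \cite[Section~4]{IJKR}.

\begin{lemma}\label{lem:transfer}
Assume Setting~\ref{set:ann}, let $k,m\in\N$, let $\Omega'\subseteq\R^k$ be a cube, and let $g\in C(\Omega',\R)$ be such that $\bM_{g,m,0}\setminus\bN_{m-1}$ is uncountable. Let $d\ge k$, $\delta\in\R$, and let $A\colon[\fa,\fb]^k\to\Omega'$ be an affine bijection. Then there exists $\kappa>0$ such that for the function $f(x)=\kappa\,g(A(x_1,\dots,x_k))$ on $[\fa,\fb]^d$ and all $\h\ge m$ the set $\bM_{f,\h,\delta}\setminus\bN_{m-1}$ is uncountable.
\end{lemma}

\begin{proof}
Since $\bM_{g,m,0}=\bigcup_{n\in\N}\bM_{g,m,1/n}$, the set $\bM_{g,m,\varepsilon}\setminus\bN_{m-1}$ is uncountable for some $\varepsilon>0$. Put $\tilde g=\kappa\,g\circ A$. The map $N\mapsto\kappa N\circ A$ is induced by a linear automorphism of the parameter space, and all risks are multiplied by $\kappa^2$ times a fixed positive constant. So the risk gap for $\tilde g$ can be made as large as we wish.

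For a parameter vector $\vartheta$ with $d$ inputs and $y\in[\fa,\fb]^{d-k}$, let $\vartheta_y$ be the parameter vector with $k$ inputs obtained by fixing $(x_{k+1},\dots,x_d)=y$ and absorbing these coordinates into the inner biases. Fubini's theorem gives
\[
\textstyle\cR_{f,m}(\vartheta)=\int_{[\fa,\fb]^{d-k}}\cR_{\tilde g,m}(\vartheta_y)\,\dd y.
\]
Let $\theta$ be a local minimum point of $\cR_{\tilde g,m}$ and let $\hat\theta$ be its extension by zero weights. If $\vartheta$ is close to $\hat\theta$, then $\vartheta_y$ is close to $\theta$ uniformly in $y$. Hence $\hat\theta$ is a local minimum point of $\cR_{f,m}$. Extension by zero weights multiplies every risk by $(\fb-\fa)^{d-k}$, so the risk gap is multiplied by at least this factor. Restriction to a slice shows that the realization functions remain distinct and outside $\bN_{m-1}$.

Finally, append $\h-m$ neurons with $(w_i,b_i,v_i)=(0,-1,0)$. They vanish on the cube for all nearby parameter vectors. Local minimality, the realization function, and the risk are therefore preserved, while the infimum of the risk does not increase.
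\end{proof}

\subsection{Curves of critical points}

\begin{lemma}\label{lem:curve}
Let $U\subseteq\R\times\R^n$ be open, let $L\in C^2(U,\R)$, and let $\zeta$ be a $C^1$-curve of critical points of $L$ whose first coordinate has nonzero derivative at $t_0$. Assume that the Hessian of $L$ with respect to the last $n$ variables is positive definite at $\zeta(t_0)$. Then $\zeta(t)$ is a local minimum point of $L$ for all $t$ near $t_0$.
\end{lemma}

\begin{proof}
We may reparametrize so that $\zeta(t)=(t,\eta(t))$. Choose an open interval $I\ni t_0$ and an open ball $B\supseteq\eta(I)$ such that the partial Hessian is positive definite on $I\times B\subseteq U$. For $t\in I$ the function $L(t,\cdot)$ is convex on $B$, so it is minimal at its critical point $\eta(t)$. Moreover, $L\circ\zeta$ is constant. Hence every $\zeta(t)$ with $t\in I$ minimizes $L$ on $I\times B$.
\end{proof}

\section{On polynomial target functions}\label{sec:poly}

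Positive diagonal matrices of determinant one preserve the positive orthant, the Lebesgue measure, and the product $x_1\cdots x_d$. A neuron which is active only near the vertex $0$ does not distinguish the unit cube from the orthant. In Proposition~\ref{prop:quartic} we exploit this for one neuron, and in Proposition~\ref{prop:polywidth} for any number of neurons.

\subsection{Neurons supported in a corner}

\begin{setting}\label{set:corner}
Assume Setting~\ref{set:ann}, let $d\ge2$, $\Omega=[0,1]^d$, and for $x\in\Omega$, $a\in(0,1)^d$, $\tau\in(0,1]$ let
\[
p(x)=\prod_{j=1}^dx_j,\qquad\varphi_a(x)=\Bigl(1-\sum_{j=1}^d\frac{x_j}{a_j}\Bigr)_+,\qquad V(\tau)=\frac{2\tau}{(d+2)!}-\frac{\tau^2}{((d+1)!)^2}>0.
\]
\end{setting}

The parameter vectors with $w_{i,j}<-b_i<0$ for all $i,j$ form an open set. On it we have $\cN_\h^\theta=c+\sum_iv_ib_i\varphi_{a^i}$ with $a^i_j=-b_i/w_{i,j}$. By Lemma~\ref{lem:basic}\ref{it:lift}, it therefore suffices to check local minimality in the variables $a^i$ and the coefficients of the $\varphi_{a^i}$, using \eqref{eq:reduced} or \eqref{eq:single}.

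\begin{lemma}\label{lem:corner}
Assume Setting~\ref{set:corner}, let $\alpha\in\N_0^d$, $n\in\N$, and let $a,a'\in(0,1)^d$ satisfy $a_j'\le a_j$ for all $j$. Then $\Cov(\varphi_a,\varphi_a)=V(p(a))$ and
\begin{align}
\int_\Omega x^\alpha\varphi_a(x)^n\,\dd x&=\frac{\alpha!\,n!}{(|\alpha|+d+n)!}\,p(a)\,a^\alpha,\label{eq:dirichlet}\\
\ip{\varphi_{a'}}{\varphi_a}&=\frac{p(a')}{(d+1)!}-\frac{p(a')}{(d+2)!}\sum_{j=1}^d\frac{a_j'}{a_j}.\label{eq:nested}
\end{align}
\end{lemma}

\begin{proof}
The substitution $x_j=a_jy_j$ turns \eqref{eq:dirichlet} into Dirichlet's integral over the standard simplex. The other two formulas follow from \eqref{eq:dirichlet}. For \eqref{eq:nested} we use that $\varphi_a$ is affine on the support of $\varphi_{a'}$.
\end{proof}

\subsection{An explicit target function of degree four}

\begin{proposition}\label{prop:quartic}
Assume Setting~\ref{set:corner} with $d=2$ and let $f=p-2p^2$. Then $\bM_{f,1,0}\setminus\bN_0$ is uncountable.
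\end{proposition}

\begin{proof}
We replace $f$ by $f-\frac1{36}$, which has mean zero. Put $P(\tau)=35-63\tau+12\tau^2$. For $\tau=p(a)$, Lemma~\ref{lem:corner} gives
\[
\ip{\varphi_a}f=-\frac\tau{216}+\frac{\tau^2}{120}-\frac{\tau^3}{630}=-\frac{\tau P(\tau)}{7560},\qquad V(\tau)=\frac{\tau(3-\tau)}{36}.
\]
By \eqref{eq:single}, the smallest risk attainable with the neuron $\varphi_a$ is
\[
\norm f^2-\frac{H(p(a))}{1260^2},\qquad\text{where}\quad H(\tau)=\frac{\tau P(\tau)^2}{3-\tau}.
\]
Since $P(0)>0>P(\frac23)$, the first positive zero $\tau_0$ of $P$ is less than $\frac23$. As $H(0)=H(\tau_0)=0$, the maximum of $H$ on $[0,\tau_0]$ is attained at an interior point $\tau_*$, and it is positive. Thus every $a\in(0,1)^2$ with $a_1a_2=\tau_*$ yields a local minimum point with nonzero outer weight. By Lemma~\ref{lem:basic}\ref{it:kinks} the realization functions are non-constant and pairwise distinct.

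On $[0,\tau_0]$ we have $0\le P(\tau)\le35(1-\frac32\tau)$ and $\tau(1-\frac32\tau)^2\le\frac8{81}$. Hence
\[
H(\tau_*)\le35^2\cdot\tfrac8{81}\cdot\tfrac37<52<128=H(1).
\]
Any $a$ close to $(1,1)$ therefore gives a smaller risk, so these local minimum points are not global.
\end{proof}

\subsection{Families which use every hidden neuron}

\begin{lemma}\label{lem:dense}
Assume Setting~\ref{set:corner}, let $\varepsilon>0$, and let $G_0\in C([0,1],\R)$ satisfy $G_0(0)=0$. Then there exist polynomials $G\colon[0,1]\to\R$ and $f\colon\Omega\to\R$ with $\sup|G-G_0|<\varepsilon$, $\ip f1=0$, and $\ip{\varphi_a}f=G(p(a))$ for all $a\in(0,1)^d$.
\end{lemma}

\begin{proof}
For $m\in\N_0$ let $e_m=(d(m+1)+1)!\,(m!)^{-d}p^m$. Then \eqref{eq:dirichlet} gives $\ip{\varphi_a}{e_m}=p(a)^{m+1}$. Moreover,
\[
\ip{e_m}1=\frac{(d(m+1)+1)!}{((m+1)!)^d}\ge d(m+1)+1.
\]
By the Weierstrass theorem there is a polynomial $\sum_m\gamma_m\tau^{m+1}$ within $\varepsilon/2$ of $G_0$. Put $\tilde f=\sum_m\gamma_me_m$ and $f=\tilde f-(\ip{\tilde f}1/\ip{e_n}1)\,e_n$. For large $n$ the coefficient in parentheses has modulus less than $\varepsilon/2$, and the claim follows.
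\end{proof}

\begin{proposition}\label{prop:polywidth}
Assume Setting~\ref{set:corner} and let $\h\in\N$. Then there exists a polynomial $f$ such that $\bM_{f,\h,0}\setminus\bN_{\h-1}$ is uncountable.
\end{proposition}

\begin{proof}
Let $\Sigma=\{s\in\R^d\colon\sum_js_j=0\}$. We use the coordinates $a^i_j=r_i\exp(s^i_j)$ with $r_i>0$ and $s^i\in\Sigma$, so that $p(a^i)=r_i^d$. Let $\Gamma(r,s)$ be the matrix with entries $\Cov(\varphi_{a^i},\varphi_{a^j})$, and for $G\in C([0,1],\R)$ let
\[
\textstyle L_G(r,s,v)=v^\top\Gamma(r,s)v-2\sum_{i=1}^\h v_iG(r_i^d).
\]
Fix $0<\bar r_1<\dots<\bar r_\h<1$. The matrix $\bar\Gamma=\Gamma(\bar r,0)$ is positive definite, because the constant $1$ and the $\h$ neurons are linearly independent. Near $(\bar r,0)$ the vectors $a^1,\dots,a^\h$ are ordered componentwise. With $E(s)=\sum_j\exp(s_j)-d$, formula \eqref{eq:nested} then gives
\begin{equation}\label{eq:shape}
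L_G(r,s,v)-L_G(r,0,v)=-\frac2{(d+2)!}\sum_{i<j}v_iv_j\,\frac{r_i^{d+1}}{r_j}\,E(s^i-s^j).
\end{equation}
In particular, $L_G$ does not change if the same small vector of $\Sigma$ is added to all $s^i$. We first work on the slice $s^\h=0$.

For small $s\in\Sigma$ we have $|s|^2/4\le E(s)\le|s|^2$. Let $\bar v=(-1,\dots,-1,K)$ with $K\ge1$, and assume $|v_i-\bar v_i|\le\frac12$ for all $i$. The terms with $j=\h$ contribute at least $C_1K\sum_i|s^i|^2$ to \eqref{eq:shape}, and the other terms at least $-C_2\sum_i|s^i|^2$. Here $C_1,C_2>0$ do not depend on $K$. We fix $K$ so large that \eqref{eq:shape} is at least $\sum_i|s^i|^2$.

For $\Lambda>0$ choose $G_0\in C([0,1],\R)$ such that $G_0(0)=0$,
\[
G_0(\rho^d)=(\bar\Gamma\bar v)_i-\Lambda\sgn(\bar v_i)\,|\rho-\bar r_i|\qquad\text{for all $i$ and all $\rho$ near $\bar r_i$},
\]
and $G_0(\tau_0)^2/V(\tau_0)>\bar v^\top\bar\Gamma\bar v$ at some $\tau_0\in(0,1)\setminus\{\bar r_1^d,\dots,\bar r_\h^d\}$. Near $(\bar r,\bar v)$ we obtain
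\[
L_{G_0}(r,0,v)+\bar v^\top\bar\Gamma\bar v=(v-\bar v)^\top\bar\Gamma(v-\bar v)+v^\top(\Gamma(r,0)-\bar\Gamma)v+2\Lambda\sum_i|v_i|\,|r_i-\bar r_i|.
\]
The map $\Gamma(\cdot,0)$ is Lipschitz continuous near $\bar r$. For large $\Lambda$, the point $(\bar r,0,\bar v)$ is thus the unique minimum point of $L_{G_0}$ on a small closed ball $B$ in the slice centered at this point. The minimum value is $-\bar v^\top\bar\Gamma\bar v$.

Take $G$ and $f$ from Lemma~\ref{lem:dense}. If $\varepsilon$ is small, then $L_G$ attains its minimum over $B$ at an interior point $(r,s,v)$, and this minimum exceeds $-G(\tau_0)^2/V(\tau_0)$. By the invariance noted after \eqref{eq:shape}, each point $(r,(s^i+\sigma)_i,v)$ with small $\sigma\in\Sigma$ is a local minimum point of $L_G$ in all variables. By \eqref{eq:reduced} it yields a local minimum point of $\cR_{f,\h}$. This point is not global, by \eqref{eq:single} applied to a neuron $\varphi_a$ with $p(a)=\tau_0$. Lemma~\ref{lem:basic}\ref{it:kinks} shows that different $\sigma$ give different realization functions, none of which lies in $\bN_{\h-1}$.
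\end{proof}

\section{On target functions realized by ANNs}\label{sec:ann}

This section contains two constructions. Proposition~\ref{prop:ann2} concerns two inputs and one hidden neuron. Proposition~\ref{prop:ann1} concerns one input and at least two hidden neurons.

\subsection{Two inputs and one hidden neuron}

\begin{proposition}\label{prop:ann2}
Assume Setting~\ref{set:corner} with $d=2$. Then there exists $g\in\bigcup_m\bN_m$ such that $\bM_{g,1,0}\setminus\bN_0$ is uncountable.
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the vector space of all functions $(\frac14,1)^2\ni a\mapsto\ip{\varphi_a}g$ with $g\in\bigcup_m\bN_m$. Taking $g=1$ and $g=x_1$ in \eqref{eq:dirichlet} shows that $p(a)$ and $p(a)a_1$ belong to $\mathcal V$. Taking three affinely independent $a'\in(0,\frac14)^2$ in \eqref{eq:nested} shows that $1$ and $1/a_2$ belong to $\mathcal V$. For $t\in(0,\frac14)$ we have
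\[
\ip{\varphi_a}{(t-x_2)_+}=\frac{a_1}2\int_0^t(t-y)\Bigl(1-\frac y{a_2}\Bigr)^2\dd y=\frac{a_1}2\Bigl(\frac{t^2}2-\frac{t^3}{3a_2}+\frac{t^4}{12a_2^2}\Bigr).
\]
Three different values of $t$ show that $a_1$ belongs to $\mathcal V$. Hence so does
\[
\frac{(p(a)-\frac14)^2}{a_2}=p(a)a_1-\frac{a_1}2+\frac1{16a_2}.
\]
Let $\rho=\sqrt V$ and $K=\max_{[1/16,1]}|\rho''|$. We conclude that some $g_1\in\bigcup_m\bN_m$ satisfies
\[
\ip{\varphi_a}{g_1}=\rho(\tfrac14)+\rho'(\tfrac14)(p(a)-\tfrac14)-K(p(a)-\tfrac14)^2/a_2
\]
for all $a\in(\frac14,1)^2$. By Taylor's theorem and $a_2<1$, the right-hand side is at most $\rho(p(a))$. On the hyperbola $p(a)=\frac14$ it equals $\rho(\frac14)>0$. So every point of this hyperbola in $(\frac14,1)^2$ is a local maximum point of $\ip{\varphi_a}{g_1}^2/V(p(a))$, with value $1$.

The neurons $\psi_1=(x_1+x_2-1)_+$ and $\psi_2=(x_1+x_2-\frac32)_+$ are orthogonal to all $\varphi_a$. After adding a multiple of $\psi_1$ to $g_1$ we may thus assume $\ip{g_1}1=0$. The function $g_0=\psi_1-8\psi_2$ has mean $\frac16-\frac8{48}=0$. Let $g=g_1+\Lambda g_0$ with $\Lambda>0$. By \eqref{eq:single}, the hyperbola yields local minimum points of $\cR_{g,1}$ with risk $\norm g^2-1$. Their realization functions are non-constant and pairwise distinct. Since $\ip{g_0}{g_0}>0$, we have $\ip{\psi_i}{g_0}\neq0$ for some $i$. For large $\Lambda$, formula \eqref{eq:single} with $\varphi=\psi_i$ gives a risk below $\norm g^2-1$.
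\end{proof}

\subsection{One input and at least two hidden neurons}

The next proof uses a classical device from spline theory (cf.\ de Boor~\cite{dB}). Integrating twice turns least squares approximation by piecewise affine functions into interpolation by piecewise cubic functions.

\begin{proposition}\label{prop:ann1}
Assume Setting~\ref{set:ann} with $\Omega=[0,1]$ and let $\h\ge2$. Then there exists $g\in\bN_{\h+3}$ such that $\bM_{g,\h,0}\setminus\bN_{\h-1}$ is uncountable.
\end{proposition}

\begin{proof}
Write $\psi_y(x)=((1-yx)_+)^3$. For $K\ge17$ and $t\in(3,5)$ define $F,S_t\in C^2([0,1],\R)$ by
\begin{equation}
F=4x+\frac{-27\psi_5+32\psi_{10}-5\psi_{13}}{120}+\frac{\psi_{2K}-\psi_K}{3K},\qquad S_t=4x+\frac4{9t}\bigl(\psi_{7+2t}-\psi_{7-t}\bigr).
\end{equation}
Fix $\frac12<\bar q_3<\dots<\bar q_\h<1$ and put
\[
\textstyle g=F''+\sum_{i=3}^\h(x-\bar q_i)_+\in\bN_{\h+3},\qquad N_t=S_t''+\sum_{i=3}^\h(x-\bar q_i)_+\in\bN_\h.
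\]
The function $N_t$ has exactly $\h$ kinks. They lie at $q_1(t)=\frac1{7+2t}\in(\frac1{17},\frac1{13})$, at $q_2(t)=\frac1{7-t}\in(\frac14,\frac12)$, and at $q_i(t)=\bar q_i$ for $i\ge3$. So the $N_t$ are pairwise distinct and do not belong to $\bN_{\h-1}$.

\emph{Step 1: the residual.} Let $E=S_t-F$, so that $E''=N_t-g$. Both $F$ and $S_t$ vanish at $0$ together with their first derivatives. Both equal $4x$ on $[q_2(t),1]$, so $E$ vanishes on this interval. Expanding the cubes gives
\begin{equation}\label{eq:Fmiddle}
F(x)=4x-3x(1-7x)^2\qquad\text{for }x\in[\tfrac1K,\tfrac1{13}].
\end{equation}
At $q=q_1(t)$ we have $1-7q=2tq$ and $1-(7-t)q=3tq$. Therefore
\[
F(q)=4q-12t^2q^3=S_t(q),\qquad F'(q)=4+12t(7-t)q^2=S_t'(q).
\]
Thus $E$ and $E'$ vanish at $0$, at $1$, and at every $q_i(t)$, and $E''(q_i(t))=0$ for $i\ge2$.

\emph{Step 2: local minimality.} For $\xi=(q,v,c)$ with $0<q_1<\dots<q_\h<1$ let
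\[
\textstyle N^\xi=c+\sum_{i=1}^2v_i(q_i-x)_++\sum_{i=3}^\h v_i(x-q_i)_+,\qquad L(\xi)=\norm{N^\xi-g}^2.
\]
The function $L$ is $C^2$, because $\norm{N^\xi}^2$ is a polynomial in $\xi$ and $g$ is continuous. Let $\zeta$ be the smooth curve with $N^{\zeta(t)}=N_t$. Integration by parts gives $\ip{N^\xi}{E''}=\sum_iv_iE(q_i)$. In particular $\ip{N_t}{N_t-g}=0$, and
\begin{equation}\label{eq:expansion}
\textstyle L(\xi)-L(\zeta(t))=\norm{N^\xi-N_t}^2+2\sum_{i=1}^\h v_iE(q_i).
\end{equation}
By Step 1 the right-hand side is $O(|\xi-\zeta(t)|^2)$, so $\zeta(t)$ is a critical point.

Now let $\xi=\zeta(t)+s(\dot q,\dot v,\dot c)$ with $\dot q_1=0$. By Step 1 the sum in \eqref{eq:expansion} is $o(s^2)$. The first term is $s^2\norm{\dot N}^2+o(s^2)$, where $\dot N$ is the $L^2$-derivative of $N^\xi$ at $s=0$. The piecewise affine function $\dot N$ jumps by $\pm v_i\dot q_i$ at $q_i(t)$, and all $v_i$ are nonzero at $\zeta(t)$. So $\dot N=0$ forces $\dot q=0$, and then $\dot v=0$ and $\dot c=0$ by linear independence. The Hessian of $L$ in the variables other than $q_1$ is therefore positive definite. By Lemmas~\ref{lem:curve} and~\ref{lem:basic}\ref{it:lift}, each $N_t$ is realized by a local minimum point of $\cR_{g,\h}$.

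\emph{Step 3: non-globality.} The risk of $N_t$ is $\norm g^2-\norm{N_t}^2$. Here $\norm{N_t}$ is bounded in $t$ and does not depend on $K$. The neuron $\varphi=(\frac1K-x)_+$ satisfies $\norm\varphi^2=\frac1{3K^3}$ and, by \eqref{eq:Fmiddle}, $\ip\varphi g=F(\frac1K)\ge\frac1K$. A multiple of $\varphi$ thus has risk at most $\norm g^2-3K$. It remains to choose $K$ with $3K>\sup_t\norm{N_t}^2$.
\end{proof}

\section{On real analytic target functions of one variable}\label{sec:analytic}

The aim of this section is Proposition~\ref{prop:analytic}. A curve of critical points imposes infinitely many conditions on the target function, so we cannot just approximate a known example by analytic functions. We approximate the curve and the target function together instead.

A curve of two-neuron ANNs prescribes a second antiderivative of the target function on the two intervals swept out by the kinks. Between these intervals the antiderivative is free. In Subsection~\ref{subsec:model} we construct a curve for which the two intervals contain the endpoints of the domain. In Subsection~\ref{subsec:analytic} we join this curve and the free part into one closed curve tangent to an analytic plane field. We then make the closed curve analytic with the tools of Subsection~\ref{subsec:geometry}.

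\subsection{Plane fields on real analytic manifolds}\label{subsec:geometry}

Manifolds are Hausdorff and second countable. A plane field $\cD$ on a three-dimensional manifold is \emph{contact at} a point $\xi$ if it has local sections $X,Y$ with $[X,Y](\xi)\notin\cD_\xi$. Modulo $\cD_\xi$, this bracket is an alternating bilinear function of $X(\xi)$ and $Y(\xi)$. So at such a point a suitable $Y$ exists for every section $X$ with $X(\xi)\neq0$. The plane field $\ker(\dd z-y\,\dd x)$ on $\R^3$ is contact everywhere.

We use Grauert's theorem \cite{Grauert}: \emph{every connected real analytic manifold is real analytically diffeomorphic to a closed real analytic submanifold of some $\R^m$.} For plane fields that are contact everywhere, analytic approximation of tangent curves is known (cf.\ Cieliebak \& Eliashberg~\cite{CE}). We need a version with interpolation and with contact at two points only. Its proof uses the standard endpoint map argument of control theory (cf.\ Montgomery~\cite{Mont}).

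\begin{lemma}\label{lem:approx}
Let $\cD$ be a real analytic plane field on a three-dimensional real analytic manifold $M$, and let $\gamma\colon\R\to M$ be a smooth $4$-periodic curve tangent to $\cD$. For $t\in\{0,2\}$ assume that $\gamma'(t)\neq0$ and that $\cD$ is contact at $\gamma(t)$. Then there exist real analytic $4$-periodic curves $\gamma_n$ tangent to $\cD$ with $\gamma_n(\pm1)=\gamma(\pm1)$ and $\gamma_n\to\gamma$ in $C^1$.
\end{lemma}

\begin{proof}
We may assume that $M$ is connected and hence, by Grauert's theorem, that $M\subseteq\R^m$. The orthogonal projection $\Pi(\xi)\colon\R^m\to\cD_\xi$ is analytic in $\xi\in M$. Let $\mathcal U$ be the Banach space of continuous $4$-periodic functions $\R\to\R^m$. For $u\in\mathcal U$ consider the differential equation
\begin{equation}\label{eq:control}
\xi'(t)=\Pi(\xi(t))\,u(t)
\end{equation}
on $M$. The curve $\gamma$ solves it for $\bar u=\gamma'$. For $u$ near $\bar u$, let $\Psi_1(u)$ be the value at time $1$ of the solution with $\xi(-1)=\gamma(-1)$. Let $\Psi_2(u)$ be the value at time $3$ of the solution with $\xi(1)=\gamma(1)$. Then $\Psi=(\Psi_1,\Psi_2)$ is a $C^1$-map into $M\times M$.

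We claim that $\dd\Psi(\bar u)$ is surjective. Variations supported in $(-1,1)+4\mathbb Z$ do not affect $\Psi_2$, and those supported in $(1,3)+4\mathbb Z$ do not affect $\Psi_1$. So we may treat the two components separately, and we begin with $\Psi_1$. Let $\Phi_t$ be the flow of the time-dependent vector field $X_t=\Pi(\cdot)\bar u(t)$ from time $t$ to time $1$. Suppose that a covector $\lambda_1$ at $\gamma(1)$ annihilates $\dd\Psi_1(\bar u)\eta$ for all $\eta$ supported in $(-1,1)+4\mathbb Z$. With $\lambda_t=\lambda_1\circ\dd\Phi_t(\gamma(t))$, variation of constants gives
\[
\textstyle\int_{-1}^1\lambda_t\bigl(\Pi(\gamma(t))\eta(t)\bigr)\,\dd t=0
\]
for all these $\eta$. Hence $\lambda_t$ vanishes on $\cD_{\gamma(t)}$ for $|t|<1$. For every section $Y$ of $\cD$ near $\gamma(0)$ it follows that
\[
0=\tfrac{\dd}{\dd t}\big|_{t=0}\,\lambda_t\bigl(Y(\gamma(t))\bigr)=\lambda_0\bigl([X_0,Y](\gamma(0))\bigr).
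\]
Since $X_0(\gamma(0))=\gamma'(0)\neq0$ and $\cD$ is contact at $\gamma(0)$, we get $\lambda_0=0$ and thus $\lambda_1=0$. The same argument at $t=2$ applies to $\Psi_2$. This proves the claim.

Trigonometric polynomials are dense in $\mathcal U$. So $\dd\Psi(\bar u)$ is bijective on some six-dimensional space $\mathcal E$ of trigonometric polynomials, and there are trigonometric polynomials $u_n\to\bar u$. For large $n$ the implicit function theorem provides $e_n\in\mathcal E$ with $e_n\to0$ and $\Psi(u_n+e_n)=\Psi(\bar u)$. Let $\gamma_n$ solve \eqref{eq:control} with $u=u_n+e_n$ and $\gamma_n(-1)=\gamma(-1)$. Then $\gamma_n(1)=\gamma(1)$ and $\gamma_n(3)=\gamma(3)=\gamma_n(-1)$, so $\gamma_n$ is $4$-periodic. It is analytic because it solves an analytic differential equation. Continuous dependence on $u$ and \eqref{eq:control} give convergence in $C^1$.
\end{proof}

\begin{lemma}\label{lem:glue}
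Let $M_1,M_2$ be real analytic manifolds, let $K_i\subseteq M_i$ be compact, and let $W\subseteq M_1$ be open with compact closure. Let $P$ be a real analytic diffeomorphism from an open neighborhood of $\overline W$ onto an open subset of $M_2$, and assume $P(K_1\cap\partial W)\cap K_2=\emptyset$. Then there exist open sets $U_1\supseteq K_1\cup W$ and $U_2\supseteq K_2\cup P(W)$ such that identifying each $\xi\in W$ with $P(\xi)$ turns the disjoint union of $U_1$ and $U_2$ into a real analytic manifold.
\end{lemma}

\begin{proof}
Choose disjoint open sets $O\supseteq P(K_1\cap\partial W)$ and $O_2\supseteq K_2$. The set $O_1=M_1\setminus\{\xi\in\partial W\colon P(\xi)\notin O\}$ is open and contains $K_1$. Put $U_1=O_1\cup W$ and $U_2=O_2\cup P(W)$. Only the Hausdorff property needs proof, and it holds if the graph of $P|_W$ is closed in $U_1\times U_2$. A limit point outside this graph has the form $(\xi,P(\xi))$ with $\xi\in\partial W$. If $\xi\in U_1$, then $\xi\in O_1$ and so $P(\xi)\in O$. Thus $P(\xi)$ lies neither in $O_2$ nor in $P(W)$, which means $P(\xi)\notin U_2$.
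\end{proof}

\subsection{A curve of ANNs whose kinks reach both endpoints}\label{subsec:model}

\begin{setting}\label{set:two}
Assume Setting~\ref{set:ann} with $\Omega=[-3,3]$. For $(q,v)\in\R^2\times\R^2$ write $\alpha=3-q_1$, $\beta=3+q_2$, and $\partial_i=\partial/\partial q_i$. Let $\Gamma(q)$ be the symmetric matrix with
\[
\Gamma_{11}=8\alpha^3-\alpha^4,\qquad\Gamma_{22}=8\beta^3-\beta^4,\qquad\Gamma_{12}=4(q_2-q_1)^3-\alpha^2\beta^2.
\]
For $\{i,j\}=\{1,2\}$ let
\[
Q=\tfrac12v^\top\Gamma v,\qquad Z_i=(\Gamma v)_i,\qquad Y_i=\tfrac12v_i\,\partial_i\Gamma_{ii}+v_j\,\partial_i\Gamma_{12},\qquad\omega_i=\dd Z_i-Y_i\,\dd q_i.
\]
Let $M_1=\{(q,v)\colon\Gamma(q)\text{ is positive definite},\ Q(q,v)=744\}$ and let $\cD=\ker\omega_1\cap\ker\omega_2$. Given $\mu\in\R$ and a $C^2$-function $F$ of one variable, write $JF(x)=(x,F'(x),F(x))$ and
\[
P_1=(q_1,Y_1,Z_1),\qquad P_2=(q_2,Y_2,Z_2+\mu),\qquad L_F=Q-v_1F(q_1)-v_2(F(q_2)-\mu).
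\]
\end{setting}

\begin{lemma}\label{lem:two}
Assume Setting~\ref{set:two}. Then
\begin{enumerate}
\item\label{it:plane} $v_1\omega_1+v_2\omega_2=\dd Q$, the set $M_1$ is a three-dimensional real analytic manifold, and $\cD$ is a real analytic plane field on $M_1$,
\item\label{it:pullback} $P_i^*(\dd z-y\,\dd x)=\omega_i$ for $i\in\{1,2\}$,
\item\label{it:critical} every $\xi=(q,v)\in M_1$ with $JF(q_i)=P_i(\xi)$ for $i\in\{1,2\}$ is a critical point of $L_F$ as a function of four variables and satisfies $L_F(\xi)=-744$, and
\item\label{it:risk} if $F\in C^2([-3,3],\R)$ satisfies
\begin{equation}\label{eq:boundary}
JF(-3)=(-3,0,\mu),\qquad JF(3)=(3,0,0),
\end{equation}
then for $f=F''/24$ and $-3\le q_1\le q_2\le3$ we have
\[
\min_{c\in\R}\norm{c+v_1(x-q_1)_++v_2(q_2-x)_+-f}^2=\norm f^2+\tfrac1{12}L_F(q,v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial Q/\partial v_i=Z_i$, $\partial_iQ=v_iY_i$, and $v_1Z_1+v_2Z_2=2Q$. This gives item~\ref{it:critical} and
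\[
\textstyle\sum_iv_i\omega_i=\dd(2Q)-\sum_i(Z_i\,\dd v_i+v_iY_i\,\dd q_i)=\dd Q.
\]
On $M_1$ we have $\Gamma v\neq0$, so $\dd Q\neq0$. The forms $\omega_1,\omega_2$ are linearly independent there, since their $\dd v$-coefficients form the matrix $\Gamma$. Item~\ref{it:plane} follows. Item~\ref{it:pullback} holds by definition.

Let $-3\le q_1\le q_2\le3$, $\varphi_1=(x-q_1)_+$, and $\varphi_2=(q_2-x)_+$. Direct integration gives
\begin{equation}\label{eq:gram}
\Gamma_{ij}(q)=24\Cov(\varphi_i,\varphi_j).
\end{equation}
By \eqref{eq:boundary} and integration by parts, $\ip{F''}1=0$, $\ip{F''}{\varphi_1}=F(q_1)$, and $\ip{F''}{\varphi_2}=F(q_2)-\mu$. Now \eqref{eq:reduced} yields item~\ref{it:risk}.
\end{proof}

\begin{lemma}\label{lem:model}
Assume Setting~\ref{set:two}. Then there exist $1<T<T'<2$, $\mu\in\R$, $F_0\in C^\infty(\R,\R)$, and a real analytic curve $\zeta\colon[-T',T']\to M_1$ tangent to $\cD$ such that
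\begin{enumerate}
\item\label{it:start} $\zeta(0)=(-2,2,1,-1)$ and the $q$-component of $\zeta(t)$ is $(t-2,t+2)$,
\item\label{it:jets} $P_1(\zeta(t))=JF_0(t-2)$ and $P_2(\zeta(t))=JF_0(t+2)$ for $|t|\le T'$,
\item\label{it:ends} $F_0$ satisfies \eqref{eq:boundary} and $F_0(0)=1000$,
\item\label{it:hess} the Hessian of $L_{F_0}$ with respect to $(v_1,v_2,q_2)$ is positive definite at $\zeta(0)$, and
\item\label{it:diffeo} $P_1|_{M_1}$ is a local diffeomorphism at $\zeta(T)$, and $P_2|_{M_1}$ is one at $\zeta(0)$ and at $\zeta(-T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the curve.} Let $q(t)=(t-2,t+2)$. For $|t|\le1$ the functions $1,\varphi_1,\varphi_2$ in \eqref{eq:gram} are linearly independent, so $\Gamma(q(t))$ is positive definite. This remains true on a neighborhood of $[-T',T']$ for some $T'\in(1,2)$. For a curve $(q(t),v(t))$, the equations $\omega_1=\omega_2=0$ take the form $\Gamma(q(t))v'(t)=B(t)v(t)$ with a polynomial matrix $B$. Let $v$ solve this linear equation with $v(0)=(1,-1)$, and put $\zeta=(q,v)$. At $\zeta(0)$ we have $\alpha=\beta=5$ and
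\begin{equation}\label{eq:values}
\begin{gathered}
\Gamma=\begin{pmatrix}375&-369\\-369&375\end{pmatrix},\qquad\partial_2\Gamma_{22}=-\partial_1\Gamma_{11}=100,\qquad\partial_1\Gamma_{12}=-\partial_2\Gamma_{12}=58,\\
\partial_2^2\Gamma_{22}=-60,\qquad\partial_2^2\Gamma_{12}=46,\qquad\partial_1\partial_2\Gamma_{12}=4.
\end{gathered}
\end{equation}
In particular $Q(\zeta(0))=744$. By Lemma~\ref{lem:two}\ref{it:plane}, $Q$ is constant along $\zeta$. So $\zeta$ lies in $M_1$ and satisfies item~\ref{it:start}.

\emph{Step 2: the function $F_0$.} The involution $\sigma(q,v)=(-q_2,-q_1,-v_2,-v_1)$ exchanges $\alpha$ and $\beta$. It satisfies
\begin{equation}\label{eq:symmetry}
Q\circ\sigma=Q,\qquad Z_1\circ\sigma=-Z_2,\qquad Y_1\circ\sigma=Y_2,\qquad\sigma^*\omega_1=-\omega_2,
\end{equation}
and it fixes $\zeta(0)$. Uniqueness for the differential equation gives $\sigma(\zeta(t))=\zeta(-t)$. Put $\mu=Z_1(\zeta(-1))$. For $q_1=-3$ we have $\partial_1\Gamma_{11}=4\cdot6^3-24\cdot6^2=0$ and $\partial_1\Gamma_{12}=-12\beta^2+12\beta^2=0$. Hence $P_1(\zeta(-1))=(-3,0,\mu)$, and \eqref{eq:symmetry} gives $P_2(\zeta(1))=(3,0,0)$.

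The intervals $[-2-T',-2+T']$ and $[2-T',2+T']$ are disjoint and do not contain $0$. So there is $F_0\in C^\infty(\R,\R)$ with $F_0(0)=1000$ and
\[
F_0(t-2)=Z_1(\zeta(t)),\qquad F_0(t+2)=Z_2(\zeta(t))+\mu\qquad\text{for }|t|\le T'.
\]
Since $\omega_i(\zeta')=0$, we get $F_0'(q_i(t))=Y_i(\zeta(t))$. Items~\ref{it:jets} and~\ref{it:ends} follow.

\emph{Step 3: the Hessian.} By \eqref{eq:values}, at $\zeta(0)$ we have
\begin{equation}\label{eq:forms}
\begin{aligned}
\omega_1&=-50\,\dd q_1+58\,\dd q_2+375\,\dd v_1-369\,\dd v_2,\\
\omega_2&=58\,\dd q_1-50\,\dd q_2-369\,\dd v_1+375\,\dd v_2,\\
\dd Y_2&=4\,\dd q_1+76\,\dd q_2-58\,\dd v_1+50\,\dd v_2.
\end{aligned}
\end{equation}
Thus $\zeta'(0)=(1,1,-\frac43,-\frac43)$ and $F_0''(2)=\dd Y_2(\zeta'(0))=\frac{272}3$. At $\zeta(0)$ this yields $\partial_2^2L_{F_0}=v_2(\partial_2Y_2-F_0''(2))=\frac{44}3$. The mixed derivatives of $L_{F_0}$ with respect to $q_2$ and $v_1,v_2$ are $\partial_2Z_1=58$ and $\partial_2Z_2-Y_2=-50$. The Hessian in item~\ref{it:hess} is therefore
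\[
\begin{pmatrix}375&-369&58\\-369&375&-50\\58&-50&44/3\end{pmatrix}.
\]
Its upper left block has the eigenvalues $6$ and $744$, with eigenvectors $(1,1)$ and $(1,-1)$. Since $(58,-50)=4(1,1)+54(1,-1)$, the Schur complement of this block is $\frac{44}3-\frac{16}3-\frac{243}{31}=\frac{139}{93}>0$. This proves item~\ref{it:hess}.

\emph{Step 4: the choice of $T$.} Let $X$ be tangent to $M_1$ at $\zeta(0)$ with $\dd P_2(X)=0$. Then $\dd q_2(X)=0$ and $\omega_2(X)=0$. As $\dd Q(X)=0$ and $v_1\neq0$, also $\omega_1(X)=0$. By \eqref{eq:forms}, $X$ is a multiple of $(1,0,-\frac23+\frac9{124},-\frac23-\frac9{124})$. On this vector $\dd Y_2$ takes the value $4+\frac{16}3-\frac{243}{31}=\frac{139}{93}\neq0$, so $X=0$. Hence $P_2|_{M_1}$ is a local diffeomorphism at $\zeta(0)$, and by \eqref{eq:symmetry} so is $P_1|_{M_1}$.

The Jacobian determinants of the maps $(P_i,Q)\colon\R^4\to\R^4$ at $\zeta(t)$ are thus analytic functions of $t$ that do not vanish at $0$. Their zeros are isolated, so some $T\in(1,T')$ satisfies item~\ref{it:diffeo}.
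\end{proof}

\subsection{Construction of the real analytic target function}\label{subsec:analytic}

\begin{proposition}\label{prop:analytic}
There exists a real analytic $f\colon[-3,3]\to\R$ such that $\bM_{f,2,0}\setminus\bN_1$ is uncountable.
\end{proposition}

\begin{proof}
We use Setting~\ref{set:two} and the objects from Lemma~\ref{lem:model}.

\emph{Step 1: gluing.} Let $M_2=\R^3$, $K_1=\zeta([-T,T])$, and $K_2=JF_0([T-2,2-T])$. Let $W_\pm\subseteq M_1$ be small open neighborhoods of $\zeta(\pm T)$ with compact closures on which $\pm(q_1+q_2)>0$. Put $W=W_+\cup W_-$, and let $P=P_1$ near $\overline{W_+}$ and $P=P_2$ near $\overline{W_-}$. The points $P(\zeta(\pm T))$ have the different first coordinates $\pm(T-2)$. By Lemma~\ref{lem:model}\ref{it:diffeo}, $P$ is thus an analytic diffeomorphism from a neighborhood of $\overline W$ onto an open set, provided that $W_\pm$ are small enough.

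If $\zeta(t)\in K_1\cap\partial W_+$, then $t<T$, so the first coordinate $t-2$ of $P(\zeta(t))$ is less than $T-2$. If $\zeta(t)\in K_1\cap\partial W_-$, then likewise the first coordinate $t+2$ exceeds $2-T$. In both cases $P(\zeta(t))\notin K_2$. Lemma~\ref{lem:glue} now gives an analytic manifold $M$ which is the union of open sets $U_1\subseteq M_1$ and $U_2\subseteq\R^3$ overlapping exactly in $W$. By Lemma~\ref{lem:two}\ref{it:pullback}, the plane fields $\cD$ on $U_1$ and $\ker(\dd z-y\,\dd x)$ on $U_2$ agree on the overlap. They define an analytic plane field on $M$.

\emph{Step 2: the closed curve.} Define a $4$-periodic curve $\gamma\colon\R\to M$ by
\[
\gamma(t)=\begin{cases}\zeta(t)\in U_1&\text{if }-T\le t\le T,\\JF_0(t-2)\in U_2&\text{if }T\le t\le4-T.\end{cases}
\]
By Lemma~\ref{lem:model}\ref{it:jets}, we have $JF_0(t-2)=P(\zeta(t))$ for $t$ near $T$, and $JF_0(t-2)=P(\zeta(t-4))$ for $t$ near $4-T$. So $\gamma$ is well defined and smooth. It is tangent to the plane field and has nowhere vanishing derivative. The plane field is contact at $\gamma(2)\in U_2$. It is also contact at $\gamma(0)$, because $P_2|_{M_1}$ is a local diffeomorphism there. Let $\gamma_n$ be the analytic curves from Lemma~\ref{lem:approx}.

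\emph{Step 3: the target function.} For large $n$, the curve $\gamma_n$ maps a neighborhood of $[-T,T]$ into $U_1$. We denote this part by $\zeta_n$ and regard it as a curve in $M_1$. Likewise $\gamma_n$ maps a neighborhood of $[T,4-T]$ into $U_2\subseteq\R^3$, and $\gamma_n(\pm T)\in W_\pm$. Define $\ell_n\colon[-T,4+T]\to\R^3$ by
\begin{equation}\label{eq:unrolled}
\ell_n(t)=\begin{cases}P_1(\zeta_n(t))&\text{if }-T\le t\le T,\\\gamma_n(t)&\text{if }T\le t\le4-T,\\P_2(\zeta_n(t-4))&\text{if }4-T\le t\le4+T.\end{cases}
\end{equation}
Each of the three expressions is analytic, since $P_1$ and $P_2$ are polynomial maps. By the gluing and by periodicity, consecutive expressions agree on neighborhoods of $T$ and $4-T$. So $\ell_n=(x_n,y_n,z_n)$ is analytic. Lemma~\ref{lem:two}\ref{it:pullback} gives $z_n'=y_nx_n'$. By Lemma~\ref{lem:model}\ref{it:jets}, $\ell_n$ converges in $C^1$ to $t\mapsto JF_0(t-2)$. In particular $x_n'>0$ for large $n$. Then $F_n=z_n\circ x_n^{-1}$ is analytic and
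\begin{equation}\label{eq:graph}
\ell_n(t)=JF_n(x_n(t))\qquad\text{for all }t\in[-T,4+T].
\end{equation}
The interpolation conditions $\gamma_n(\pm1)=\gamma(\pm1)$ give $\ell_n(-1)=(-3,0,\mu)$ and $\ell_n(5)=(3,0,0)$. As $T>1$, the function $F_n$ is analytic on an open interval containing $[-3,3]$, and it satisfies \eqref{eq:boundary}. Since $F_n''\circ x_n=y_n'/x_n'$, we also have $F_n\to F_0$ in $C^2([-3,3],\R)$.

\emph{Step 4: the local minimum points.} By \eqref{eq:unrolled}, \eqref{eq:graph}, and Lemma~\ref{lem:two}\ref{it:critical}, $\zeta_n$ is a curve of critical points of $L_{F_n}$ with value $-744$. Using Lemma~\ref{lem:model} and the convergence just shown, fix $n$ so large that
\begin{itemize}
\item at $\zeta_n(0)$ we have $-3<q_1<q_2<3$ and $v_1v_2\neq0$,
\item the Hessian of $L_{F_n}$ with respect to $(v_1,v_2,q_2)$ is positive definite at $\zeta_n(0)$, and
\item $F_n(0)>900$.
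\end{itemize}
The $q_1$-coordinate of $\zeta_n$ is $x_n$, which has positive derivative. By Lemma~\ref{lem:curve}, $\zeta_n(t)$ is a local minimum point of $L_{F_n}$ for all $t$ near $0$. Put $f=F_n''/24$. Lemmas~\ref{lem:two}\ref{it:risk} and~\ref{lem:basic} yield local minimum points of $\cR_{f,2}$ with pairwise distinct realization functions outside $\bN_1$. They are not global, because
\[
L_{F_n}(0,0,1,0)=\tfrac{135}2-F_n(0)<-744.\qedhere
\]
\end{proof}

\subsection{Proofs of the existence theorems}\label{subsec:proofs}

The passage from $g$ to $f$ in Lemma~\ref{lem:transfer} preserves real analyticity, the property of being a polynomial of a given degree, and membership in each of the sets $\bN_m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d\ge2$, apply Lemma~\ref{lem:transfer} with $k=2$ and $m=1$ to the target functions of Propositions~\ref{prop:quartic} and~\ref{prop:ann2}. If $d=1$, apply it with $k=1$ and $m=2$ to those of Proposition~\ref{prop:analytic} and of Proposition~\ref{prop:ann1} with $\h=2$.
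\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Apply Lemma~\ref{lem:transfer} with $m=\h$. For item~(i) use Proposition~\ref{prop:ann1} if $\h\ge2$, and Proposition~\ref{prop:ann2} if $\h=1$. For item~(ii) use Proposition~\ref{prop:polywidth}.
\end{proof}

\section{On ANNs with one input and one hidden neuron}\label{sec:finite}

For $d=\h=1$ the problem reduces to a function of the kink position alone. Both parts of Theorem~\ref{thm:one} can be read off from this function.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We may assume $\Omega=[0,1]$ and consider only $f$ with $\ip f1=0$. For $q\in(0,1)$ let $\varphi_q=(x-q)_+$ and
\[
F(q)=\ip{\varphi_q}f,\qquad D(q)=\Cov(\varphi_q,\varphi_q)=\frac{(1-q)^3(1+3q)}{12},\qquad H(q)=\frac{F(q)^2}{D(q)}.
\]
By \eqref{eq:single}, the smallest risk attainable with the neuron $\varphi_q$ is $\norm f^2-H(q)$.

For item~(i), let $f$ be real analytic and let $\theta$ be a local minimum point with neuron $\varphi=(b_1+w_1x)_+$. The risk is convex in $(v_1,c)$. So $\cN_1^\theta$ is the orthogonal projection of $f$ onto the span of $1$ and $\varphi$. If $\varphi$ has no kink in $(0,1)$, this span consists either of the constant functions or of the affine functions. That accounts for at most two realization functions.

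Otherwise $\varphi$ is a positive multiple of $\varphi_q$ or of $(q-x)_+$ with $q\in(0,1)$. By reflection it suffices to treat $\varphi_q$. The optimal outer parameters depend continuously on $q$, so $q$ is a local maximum point of $H$. The function $F$ extends analytically to a neighborhood of $[0,1]$ with $F(1)=F'(1)=0$, whereas $D$ has a zero of order three at $1$. Thus $H$ is analytic on a neighborhood of $[0,1]$, and $H(1)=0$. If $H$ is constant, then $F=0$ and all the projections are zero. If not, then $H'$ has finitely many zeros in $[0,1]$. Since $q$ determines the projection, item~(i) follows.

For item~(ii), let $\chi\in C^\infty([0,1],\R)$ vanish near $0$ and $1$, equal $1$ on a nonempty open interval $I$, and take the value $2$ somewhere. Put $f=(\chi\sqrt D)''$, which is smooth. Integration by parts gives $\ip f1=0$ and $F=\chi\sqrt D$, so $H=\chi^2$. Every $q\in I$ is a non-global local maximum point of $H$ with $F(q)\neq0$. By Lemma~\ref{lem:basic} the set $\bM_{f,1,0}\setminus\bN_0$ is uncountable, and Lemma~\ref{lem:transfer} gives item~(ii).
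\end{proof}

\end{document}
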